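# Under model misspecification, the Jensen gap of a deep Bayesian network is paid by the sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

When the likelihood is wrong, a mixture of models can predict better than every single model. The difference in log-loss, $J$, is the Jensen gap. Bayesian neural networks are observed to lose this gap, and the usual explanation is that their posterior collapses onto the best single model. We prove that, for deep overparametrized ReLU networks with Gaussian priors, the collapse can be due entirely to the sampler. In an explicit range of widths $m$ and sample sizes $n$, the exact posterior codes the data as well as the best mixture, and gives the collapsed functions probability at most $e^{-(J-o(1))n}$. Yet every local Markov chain started from a fitted output layer stays among those functions for $e^m$ steps. Local chains include elliptical slice sampling and exact Gibbs updates of whole layers. Simulated tempering started from the prior fails too. We also show that when $n$ is close to $m$, the exact posterior does collapse.

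## 1 Introduction

A learner that predicts with a distribution $\rho$ over parameters uses the mixture $p_\rho(y|x)=\mathbb E_\rho[p(y|x,\theta)]$. If the data come from $\nu$, its expected code-length is

$$\bar L(\rho)=\mathbb E_\nu[-\ln p_\rho(y|x)].$$

Masegosa (2019) argued that the Bayesian posterior minimizes this quantity poorly under misspecification. The posterior optimizes a first-order Jensen bound, so it should concentrate on one model and lose the benefit of mixing. He illustrated this with variational neural networks whose Gaussian likelihood understates the noise. The diagnosis has since motivated several replacements for Bayes' rule.

For a large network, the diagnosis combines two claims. One concerns the posterior, and the other concerns what an inference algorithm returns. We show that the first can be false while the second is true, even for asymptotically exact samplers run for exponential time.

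Take a network with $H$ hidden layers of width $m$, and $n=m^a$ observations with $1<a<2$, so that weights outnumber observations. For one-dimensional inputs and the standard Gaussian prior, the limiting excess code-length over the best mixture is as follows.

| Range | Exact posterior | Local sampler, up to $e^m$ steps |
|---|---|---|
| $(H-1)\,a<H$ | at least $J$ | at least $J$ |
| $(H-\frac92)\,a>H$ | $0$, at almost all sample sizes | at least $J$ |

The second row is our main result, and its range is nonempty for $H\ge10$. With the mean-field scaling of the output layer, the same separation occurs in every input dimension $d\ge2$ once $H\ge6d$. It holds for every data distribution that satisfies Assumption 1 and has $J>0$. It concerns predictions, so it is not an effect of weight symmetries.

The mechanism is as follows. A deep network can use the digits of its input as an address and read one of its own weights. This gives each observation a private latent variable, and raises the log marginal likelihood by about $nJ$. Building the reader costs only $o(n)$ nats, so the posterior can afford it. But it needs several layers of large norm at once, and intermediate norms cost far more than they gain. A sampler cannot cross that region.

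## 2 Background

### 2.1 Bayesian learning

Let $\pi$ be the prior, $\rho_k$ the posterior after $k$ observations, and $Z_n$ the marginal likelihood of $n$ observations. Since $Z_n$ is the product of the successive predictive densities,

$$\mathbb E[-\ln Z_n]=\sum_{k=0}^{n-1}\mathbb E\,\bar L(\rho_k).\tag{1}$$

We also use the variational inequality behind the first-order bound. For any distribution $q$ and $q$-integrable $F$,

$$-\ln\int e^{F}d\pi\le KL(q,\pi)-\mathbb E_q[F].\tag{2}$$

### 2.2 Two classical facts

If $V$ is a $p\times q$ matrix of independent standard normal entries, its operator norm satisfies $P(\|V\|\ge\sqrt p+\sqrt q+t)\le e^{-t^2/2}$ for $t\ge0$ (Davidson & Szarek, 2001).

ReLU networks with one hidden layer are dense in the continuous functions on any compact subset of a Euclidean space (Leshno et al., 1993). By Lusin's theorem, they approximate any measurable function in probability.

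## 3 The learning problem

Write $\phi(t)=\max(t,0)$.

**Assumption 1.** The observations $(x_i,y_i)\in[0,1]^d\times\mathbb R$ are i.i.d. from $\nu$. The first coordinate $x^{(1)}$ has a density, and $\mathrm{Var}(y|x)\le\tau^2$. The regression function $f^*(x)=\mathbb E[y|x]$ has the form

$$f^*(x)=\mathbb E_{u\sim N(0,I_{d+1})}\big[c(u)\,\phi(\langle u,(x,1)\rangle)\big],\qquad \mathbb E[c(u)^2(1+\|u\|^2)]<\infty.$$

Every sufficiently smooth function has this form (Bach, 2017), and it makes $f^*$ Lipschitz.

**Assumption 2.** The parameter is $\theta=(V_1,\dots,V_{H+1})$. The matrix $V_1$ is $m\times(d+1)$, the matrices $V_2,\dots,V_H$ are $m\times(m+1)$, and $V_{H+1}$ is $1\times(m+1)$. Under $\pi$ all entries are independent standard normal. With $h_0=x$ and $\tilde h_l=(h_l,1)$,

$$h_l=m^{-1/2}\phi(V_l\tilde h_{l-1}),\qquad f_\theta(x)=m^{\beta-1/2}\,V_{H+1}\tilde h_H,$$

where $\beta\in[0,\frac12]$. The likelihood is $p(y|f_\theta(x))$, where $p(\cdot|u)$ is the $N(u,\sigma^2)$ density and $\sigma$ is fixed.

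The choice $\beta=\frac12$ is the standard prior (Neal, 1996). The choice $\beta=0$ is the mean-field scaling.

**Assumption 3.** We let $m\to\infty$ and $n=m^{a+o(1)}$, with $1<a<2$. Everything else is fixed.

"With high probability" means with probability tending to one. Constants $C$ do not depend on $m$ or $n$, and inequalities are meant for large $m$.

The best code-lengths of a single function and of a mixture are

$$L^*=\mathbb E_\nu[-\ln p(y|f^*(x))],\qquad \bar L^*=\inf_{\Gamma}\mathbb E_\nu\Big[-\ln\int p(y|u)\,\Gamma_x(du)\Big],$$

where $\Gamma$ ranges over Markov kernels. Every $\rho$ has $\bar L(\rho)\ge\bar L^*$. The **Jensen gap** is $J=L^*-\bar L^*$.

The gap is positive whenever $\mathrm{Var}(y|x)>\sigma^2$ with positive probability. Indeed, put $\xi=y-f^*(x)$ and mix $f^*+t$ and $f^*-t$ equally at those inputs. The gain is $\ln\cosh(t\xi/\sigma^2)-t^2/(2\sigma^2)$, which has positive mean for small $t$.

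Let $r_\theta=f_\theta-f^*$. We measure collapse by

$$\Delta(\theta)=\mathbb E_\nu\min(|r_\theta(x)|,1).$$

Define the squared residual and the log-likelihood ratio against $f^*$ by

$$Q(\theta)=\sum_{i=1}^n r_\theta(x_i)^2,\qquad R(\theta)=\frac1{\sigma^2}\Big(\sum_{i=1}^n\xi_ir_\theta(x_i)-\frac{Q(\theta)}2\Big).$$

The posterior $\rho_n$ is the normalization of the measure $\mu(d\theta)=e^{R(\theta)}\pi(d\theta)$.

The first lemma says that a collapsed distribution pays the whole gap.

**Lemma 1.** There is a function $\chi$, independent of $m$ and $n$, with $\chi(\varepsilon)\to0$ as $\varepsilon\to0$, such that:

1. if $\mathbb E_\rho\Delta\le\varepsilon$, then $\bar L(\rho)\ge L^*-\chi(\varepsilon)$;
2. $\mathbb E[\ln^+\mu(\Delta\le\varepsilon)]\le n\chi(\varepsilon)$.

*Proof.* Put $p^*=p(y|f^*(x))$. The Gaussian density is bounded and Lipschitz in its mean, so $p_\rho\le p^*+e_\rho$, where $e_\rho(x)=C\,\mathbb E_\rho\min(|r_\theta(x)|,1)$. If $\mathbb E_\rho\Delta\le\varepsilon$, then

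$$\mathbb E_\nu\ln\Big(1+\frac{e_\rho}{p^*}\Big)\le\chi(\varepsilon):=\inf_{t>0}\Big\{\frac{C\varepsilon}t+\mathbb E_\nu\Big[\ln\Big(1+\frac C{p^*}\Big);\,p^*<t\Big]\Big\}.$$

This tends to zero because $\ln p^*$ is integrable, which proves part 1.

For part 2, let $\rho_k'$ be the posterior conditioned on $\{\Delta\le\varepsilon\}$. Factorizing into predictive densities gives

$$\mu(\Delta\le\varepsilon)\le\prod_{k<n}\big(1+e_{\rho'_k}/p^*\big)(x_{k+1},y_{k+1}).$$

Apply the same bound to each factor, conditionally on the past. □

## 4 The Jensen gap of the exact posterior

### 4.1 What a network of small norm can learn

Let $s_l(\theta)=\max(1,\|V_l\|/\sqrt m)$ and $s(\theta)=\max_l s_l(\theta)$. From Assumption 2 and Section 2.2,

$$\mathrm{Lip}(r_\theta)\le Cm^\beta\prod_{l=1}^{H+1}s_l,\qquad \pi(s\ge t)\le(H+1)e^{-mt^2/8}\quad(t\ge6).\tag{3}$$

Set $\kappa=\frac23$ if $d=1$ and $\kappa=1$ if $d\ge2$, and define

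$$\Psi(\Lambda)=n(\ln n)^4\,(\Lambda n^{-1/d})^\kappa .$$

This bounds the likelihood that a $\Lambda$-Lipschitz function can gain by fitting the noise.

**Lemma 2.**

1. With high probability, for all $\theta$ and all $\Lambda\ge\max(1,\mathrm{Lip}(r_\theta))$,
$$R(\theta)\le\Psi(\Lambda)-\frac{Q(\theta)}{4\sigma^2}.$$
2. If $\Lambda_nn^{-1/d}\to0$, then $\Delta(\theta)\le\sqrt{Q(\theta)/n}+o_P(1)$, uniformly over $\theta$ with $\mathrm{Lip}(r_\theta)\le\Lambda_n$.

*Proof.* For a dyadic cube $I$, let $n_I$ be the number of inputs in $I$ and let $S_I=\sum_{x_i\in I}\xi_i$. Summing over the occupied cubes of side $2^{-k}$, put

$$A_k=\sum_I|S_I|,\qquad B_k=\sum_I\frac{S_I^2}{n_I},\qquad E_k=\sum_{j\ge k}2^{-j}A_j .$$

Conditioning on the inputs gives $\mathbb EB_k\le\tau^22^{kd}$ and $\mathbb EA_k\le\tau\sqrt{n\min(2^{kd},n)}$. Hence $\mathbb EE_k\le C\sqrt{n2^{-k}}$ if $d=1$, and $\mathbb EE_0\le Cn^{1-1/d}\ln n$ if $d\ge2$. By Markov's inequality, with high probability these bounds on $B_k$ and $E_k$ hold without expectations, up to a factor $\ln^2n$, for all $k\le\log_2n$. Likewise $\sum_i\xi_i^2\le n\ln^2n$.

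Let $r$ be $\Lambda$-Lipschitz. Let $r_j(x)$ be its value at the centre of the cube of side $2^{-j}$ containing $x$, and let $\bar r_I$ be its sample mean on $I$. Write $r=r_k+\sum_{j\ge k}(r_{j+1}-r_j)$. Each increment is constant on cubes of side $2^{-j-1}$ and bounded by $C\Lambda2^{-j}$. On a cube $I$ of side $2^{-k}$ we have $|r_k-\bar r_I|\le C\Lambda2^{-k}$ and $S_I\bar r_I\le S_I^2/n_I+n_I\bar r_I^2/4$. Therefore

$$\sum_i\xi_ir(x_i)\le\frac14\sum_ir(x_i)^2+B_k+C\Lambda E_k.$$

If $d\ge2$, take $k=0$. If $d=1$ and $\Lambda\le n$, take $2^k\le(n\Lambda^2)^{1/3}<2^{k+1}$. If $d=1$ and $\Lambda>n$, use $\xi r\le\xi^2+r^2/4$ instead. This proves part 1.

For part 2, divide $[0,1]^d$ into $q^d$ equal cubes, where $\Lambda_n\ll q\ll n^{1/d}$. The population and sample means of $\min(|r_\theta|,1)$ differ by at most $C\Lambda_n/q+\sum_I|n_I/n-\nu(I)|$. The sum has expectation at most $\sqrt{q^d/n}\to0$, and the sample mean is at most $\sqrt{Q/n}$. □

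Fitting the signal is cheap, because it only requires the output layer. Write $\theta=(W,v)$, where $W$ collects the hidden layers and $v=V_{H+1}$. For $\eta\in[0,1]$, let $Z_\eta(W)=\int e^{\eta R(W,v)}\pi(dv)$.

**Lemma 3.** If $W$ is drawn from the prior, independently of the data, then $\sup_\eta[-\ln Z_\eta(W)]=O_P(m\ln m)$. Consequently, with high probability,

$$\int e^{\eta R}d\pi\ge\tfrac12\exp(-m\ln^{3/2}m)\quad\text{for all }\eta\in[0,1].\tag{4}$$

*Proof.* Let $u_{lj}$ be row $j$ of $V_l$. Define vectors $b_l\in\mathbb R^{m+1}$, with last coordinate zero, by

$$b_{1j}=\frac{c(u_{1j})}{\sqrt m},\qquad b_{l+1,j}=\frac{2\langle u_{l+1,j},b_l\rangle}{\sqrt m}.$$

By Assumption 1, $\langle b_1,\tilde h_1(x)\rangle$ has mean $f^*(x)$ and variance at most $C/m$.

Since $\phi(t)-\phi(-t)=t$, a standard normal vector $u$ satisfies $\mathbb E[2\langle u,b\rangle\phi(\langle u,h\rangle)]=\langle b,h\rangle$. So, given the first $l$ layers, $\langle b_{l+1},\tilde h_{l+1}\rangle$ has mean $\langle b_l,\tilde h_l\rangle$ and variance at most $12\|b_l\|^2\|\tilde h_l\|^2/m$. Also $\mathbb E\|b_l\|^2=4^{l-1}\mathbb Ec^2$, and $\sup_x\|\tilde h_l(x)\|=O_P(1)$ by (3). Thus $v^\circ=m^{1/2-\beta}b_H$ satisfies

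$$\|v^\circ\|^2=O_P(m),\qquad \mathbb E_\nu[r_{(W,v^\circ)}^2]=O_P(1/m).$$

Apply (2) with $q=N(v^\circ,I/n)$. The $KL$ term is $O_P(m\ln m)$, and $\mathbb E_q\mathbb E_\nu[r^2]=O_P(1/m)$. Since $q$ does not depend on the data, $\mathbb E_q|R|=O_P(n/m+\sqrt{n/m})=O_P(m)$. This proves the first claim.

With high probability over the data, at least half of the prior mass of $W$ then has $\inf_\eta Z_\eta(W)\ge\exp(-m\ln^{3/2}m)$. This gives (4). □

### 4.2 When the posterior pays the gap

**Theorem 1.** Suppose that

$$(H+1-2/d)\,a<H+1-2\beta.\tag{A}$$

Then $\mathbb E_{\rho_n}\Delta\to0$ in probability, and $\bar L(\rho_n)\ge\bar L^*+J-o_P(1)$.

*Proof.* By (A), there is $\gamma>(a-1)/2$ with $\beta+(H+1)\gamma<a/d$. We always have $R\le\sum_i\xi_i^2/(2\sigma^2)=O_P(n)$. So (3) gives $\mu(s>m^\gamma)\le e^{-n}$ with high probability.

On $\{s\le m^\gamma\}$ we may take $\Lambda_n=Cm^{\beta+(H+1)\gamma}$, and then $\Psi(\Lambda_n)=o(n)$. For each $\varepsilon>0$, Lemma 2 gives

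$$\mu(s\le m^\gamma,\ Q>\varepsilon n)\le\exp\big(-\varepsilon n/(4\sigma^2)+o(n)\big).$$

By (4), $\mu(\Theta)\ge e^{-o(n)}$, where $\Theta$ is the whole parameter space. So the posterior concentrates on $\{s\le m^\gamma,\ Q\le\varepsilon n\}$. Conclude by Lemma 2(2) and Lemma 1(1). □

For $d=1$ and $\beta=\frac12$, this confirms Masegosa's diagnosis throughout $1<a<2$ when there are one or two hidden layers.

### 4.3 When the posterior does not pay the gap

The next lemma says that fixing a few weights turns the network into a latent-variable model. It is proved in Appendix A.

**Lemma 4.** Suppose that

$$(H-\tfrac92)\,a>H+1-2\beta.\tag{B}$$

Let $g(x,z)$ be a one-hidden-layer ReLU network with output clipped to $[-K,K]$. There is a partition of $[0,1)$ into equal cells of length $o(1/n)$, and a division of the entries of $\theta$ into three groups:

- *pinned* entries, which have prescribed values;
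- a *table*, with one entry $T_I$ for each cell $I$;
- the *remaining* entries.

They have the following properties.

1. There are $o(n/\ln m)$ pinned entries, and the squares of their values sum to $o(n)$.
2. If the pinned entries take their values, then $|f_\theta|\le K$ everywhere.
3. If, in addition, all $|T_I|\le\ln m$, then $f_\theta(x)=g(x,T_{I(x)})$ for $x\in\mathcal G$, where $I(x)$ is the cell containing $x^{(1)}$. The set $\mathcal G$ depends only on the remaining entries, and $\mathbb E_\pi\,\nu(x\notin\mathcal G)\to0$.

**Theorem 2.** Under (B):

1. $\frac1n\sum_{k<n}\mathbb E\,\bar L(\rho_k)\to\bar L^*$. Hence $\mathbb E\,\bar L(\rho_k)\le\bar L^*+o(1)$ for all but $o(n)$ of the sample sizes $k<n$.
2. For every sequence $\varepsilon_n\to0$, we have $\rho_n(\Delta\le\varepsilon_n)\le\exp\big(-n(J-o_P(1))\big)$.

*Proof.* *Step 1: choice of $g$.* Let $z$ be standard normal. Every kernel $\Gamma_x$ is the law of $g_0(x,z)$ for some measurable $g_0$. Clipping $g_0$ to $[-K,K]$ cannot increase the loss when $|y|\le K$. When $|y|>K$, it increases the loss by at most $2y^2/\sigma^2$. So the cost of clipping vanishes as $K\to\infty$.

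By Section 2.2 and dominated convergence, for each $\varepsilon>0$ there is therefore a $g$ as in Lemma 4 such that $p_g(y|x)=\mathbb E_z\,p(y|g(x,z))$ has expected log-loss at most $\bar L^*+\varepsilon$. Let $p_{g,m}$ be the same mixture with $z$ conditioned on $|z|\le\ln m$. Then $\ln p_{g,m}\to\ln p_g$ in $L^1(\nu)$, since both are bounded in absolute value by $C(1+y^2)$.

*Step 2: prior mass.* The pinned values are at most $m$ in absolute value. When all entries are bounded by $2m$, the map $\theta\mapsto f_\theta$ has Lipschitz constant $m^{O(1)}$ in the supremum norms. Choose a constant $b$ so that perturbing the entries by $m^{-b}$ changes $f_\theta$ by at most $1/m$.

Restrict the prior to the event that each pinned entry is within $m^{-b}$ of its value and every other entry lies in $[-\ln m,\ln m]$. An entry pinned at $t$ costs at most $t^2+C\ln m$ nats, and the second condition has probability tending to one. By Lemma 4(1), the event has probability $e^{-o(n)}$. On it, replacing the pinned entries by their exact values changes the log-likelihood of observation $i$ by at most $C(1+y_i^2)/m$.

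*Step 3: integrating the table.* Call observation $i$ *regular* if $x_i\in\mathcal G$ and no other input shares its cell. This depends only on the inputs and the remaining entries.

The probability of being irregular tends to zero. For $\mathcal G$ this is Lemma 4(3). For collisions, the cells whose probability exceeds $t$ times their length have total length at most $1/t$. By absolute continuity, their total probability vanishes as $t\to\infty$, uniformly in $m$. In any other cell, the collision probability is $t\cdot o(1)$.

Regular observations read distinct, independent table entries. Each irregular observation has likelihood at least $e^{-C(1+y_i^2)}$. Integrate over the table, and then apply Jensen's inequality over the remaining entries. This gives

$$-\ln Z_n\le o(n)-\sum_i\ln p_{g,m}(y_i|x_i)+C\sum_i(1+y_i^2)\Big(\frac1m+P(i\text{ irregular}\mid x_1,\dots,x_n)\Big).$$

The last sum has expectation $o(n)$, because $\mathbb E[y^2|x]$ is bounded. Since $\varepsilon$ is arbitrary, $-\ln Z_n\le n\bar L^*+o(n)$, both in expectation and in probability.

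*Step 4: conclusion.* Part 1 follows from (1), in which every term is at least $\bar L^*$. By the law of large numbers,

$$\mu(\Theta)=\frac{Z_n}{\prod_ip(y_i|f^*(x_i))}\ge e^{n(J-o_P(1))}.$$

Lemma 1(2) gives $\mu(\Delta\le\varepsilon_n)\le e^{o_P(n)}$, and part 2 follows. □

**The role of depth in learning.** When $\beta<1/d$, the thresholds in (A) and (B) are both $a=1+\Theta(1/H)$. So the order of the depth needed to close the gap is determined. In this sense it is $\Theta(1/(a-1))$ as $a$ decreases to $1$.

## 5 Learning by sampling the posterior

### 5.1 Local samplers and warm starts

A *sampler* is a Markov chain $\theta_0,\theta_1,\dots$ whose kernels leave $\rho_n$ invariant. The kernels may depend on the data and on time, and need not be reversible.

A step from $\theta$ to $\theta'$ is *local* if $s_l(\theta')\le s_l(\theta)\ln m$ for all layers but at most one. A sampler is local if, with high probability, its first $e^m$ steps are local. This covers any combination of the following moves.

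- Arbitrary updates of one layer, including exact Gibbs updates.
- Moves of Euclidean length at most $\sqrt m$, whether they come from random-walk, Langevin or Hamiltonian proposals.
- Moves $\theta'=\theta\cos\omega+\theta''\sin\omega$, with $\theta''\sim\pi$ and any angle $\omega$. These include preconditioned Crank–Nicolson (Cotter et al., 2013) and elliptical slice sampling (Murray et al., 2010). They are local by (3), since $s_l(\theta')\le s_l(\theta)+s_l(\theta'')$.

An initial law $q_0$ is *warm* if, with high probability, $s_l(\theta_0)\le\ln m$ for all $l\le H$ and

$$\ln\frac{dq_0}{d\mu}(\theta_0)\le m\ln^2m .$$

The mean of the left side is $KL(q_0,\pi)-\mathbb E_{q_0}R$. This is $n$ times the excess of the first-order PAC-Bayes objective over the training loss of $f^*$. Informally, a warm start is one that has already learned the regression function.

**Lemma 5.** The following initialization is warm: draw the hidden layers from the prior, and then draw the output layer from its Gaussian conditional posterior. If $\beta=0$ and $f^*=0$, the prior itself is warm.

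*Proof.* The norm condition follows from (3). In the first case $dq_0/d\mu=1/Z_1(W)$, and Lemma 3 applies. In the second, $d\pi/d\mu=e^{-R}$ and $\mathbb E_\nu[f_\theta^2]=O_P(1/m)$, so $|R|=O_P(n/m)$. □

### 5.2 Every local sampler pays the gap

**Theorem 3.** Suppose that

$$a<3-2\beta\ \text{ if }d=1,\qquad a<\frac{(1-\beta)\,d}{d-1}\ \text{ if }d\ge2.\tag{C}$$

There is a sequence $\varepsilon_n\to0$ such that, for every local sampler with a warm start, with high probability

$$\Delta(\theta_t)\le\varepsilon_n\quad\text{for all }t\le e^m.$$

Consequently, every mixture $\hat\rho$ of these iterates, or of their laws given the data, satisfies

$$\bar L(\hat\rho)\ge\bar L^*+J-o_P(1).$$

*Proof.* Condition (C) says that $\zeta=1-a-\kappa(\beta-a/d)$ is positive. We have $\Psi(m^\beta)=m^{1-\zeta+o(1)}$, and $\Psi(t\Lambda)\le t\Psi(\Lambda)$ for $t\ge1$. Fix $\delta>0$ with $(H+1)\delta<\zeta$ and $2\delta<a-1$. Define

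$$\begin{aligned}
\mathcal T&=\{s\le m^\delta,\ Q\le\sigma^2m^{1+2\delta}\},\\
\mathcal N&=\{s_l\le m^\delta\ln m\text{ for all layers but at most one}\}.
\end{aligned}$$

A local step from $\mathcal T$ lands in $\mathcal N$, and a warm start lies in $\mathcal N$ with high probability.

*The set $\mathcal T$ is collapsed.* On $\mathcal T$ we may take $\Lambda_n=Cm^{\beta+(H+1)\delta}$. Then $\Psi(\Lambda_n)\le m=o(n)$, so $\Lambda_nn^{-1/d}\to0$. Also $Q/n\to0$ uniformly on $\mathcal T$. By Lemma 2(2), there is a sequence $\varepsilon_n\to0$ such that $\mathcal T\subset\{\Delta\le\varepsilon_n\}$ with high probability.

*The set $\mathcal N\setminus\mathcal T$ has very little mass.* On $\mathcal N$ we have $\mathrm{Lip}(r_\theta)\le Cm^\beta(m^\delta\ln m)^Hs(\theta)$. By Lemma 2(1), with high probability,

$$R(\theta)\le m\,s(\theta)-\frac{Q(\theta)}{4\sigma^2}\quad\text{for all }\theta\in\mathcal N.\tag{5}$$

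The gain is at most linear in $s$, while the prior cost in (3) is quadratic. Treat the parts $s>m^\delta$ and $s\le m^\delta$ separately:

$$\mu(\mathcal N\setminus\mathcal T)\le\sum_{j\ge\lfloor m^\delta\rfloor}(H+1)\,e^{m(j+1)-mj^2/8}+e^{m^{1+\delta}-m^{1+2\delta}/4}\le e^{-m^{1+2\delta}/10}.\tag{6}$$

*The chain does not enter $\mathcal N\setminus\mathcal T$.* Fix data for which (6) holds. Let $q_0'$ be the restriction of $q_0$ to the set where the warm-start inequalities hold. Then $q_0'\le e^{m\ln^2m}\mu$ as measures. Each kernel preserves $\mu$, so the same domination holds at every later time. The probability that the start satisfies those inequalities and the chain visits $\mathcal N\setminus\mathcal T$ by time $e^m$ is therefore at most

$$(e^m+1)\exp\big(m\ln^2m-m^{1+2\delta}/10\big)\to0.$$

So, with high probability, the chain starts in $\mathcal N$, takes only local steps, and avoids $\mathcal N\setminus\mathcal T$. By induction it stays in $\mathcal T$. The last claim follows from Lemma 1(1), using $\Delta\le1$ for mixtures of laws. □

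The claim about laws means that pooling any number of independent chains does not help. Combining Theorems 2 and 3 gives the separation.

**Corollary 1.** Suppose that $J>0$ and that (B) and (C) hold. With high probability, every local sampler with a warm start spends its first $e^m$ steps in a set of functions whose posterior probability is at most $e^{-n(J-o(1))}$. Its excess code-length is at least $J-o_P(1)$. The expected excess of the exact posterior is $o(1)$ at all but a vanishing fraction of the sample sizes in $[n/2,n]$.

Conditions (B) and (C) hold together in these cases, among others:

- $\beta=\frac12$, $d=1$, $H\ge10$ and $\frac{H}{H-9/2}<a<2$;
- $\beta=0$, $d\ge2$, $H\ge6d$ and $\frac{H+1}{H-9/2}<a<\frac d{d-1}$.

### 5.3 Tempering does not help

Simulated tempering runs a chain on pairs $(\theta,\eta)$. Its invariant measure is $\tilde\mu=e^{\eta R(\theta)}\pi(d\theta)\lambda(d\eta)$, where $\lambda$ is a distribution on $[0,1]$ that may depend on the data. The *ideal* $\lambda$ makes all levels of a finite ladder containing $0$ and $1$ equally likely at stationarity.

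**Corollary 2.** Assume (C). Start simulated tempering from $\theta_0\sim\pi$ and $\eta_0=0$, with local steps in $\theta$. Suppose that $\lambda(\{0\})\ge e^{-m\ln^2m}$ with high probability, which holds for the ideal $\lambda$ on any ladder of at most $e^m$ levels. Then, with high probability, every iterate with $t\le e^m$ and $\eta_t=1$ has $\Delta(\theta_t)\le\varepsilon_n$.

*Proof.* Replace $Q$ by $\eta Q$ in the definition of $\mathcal T$. By (5), $\eta R\le ms-\eta Q/(4\sigma^2)$ on $\mathcal N$, so (6) holds for $\tilde\mu$. The initial law has density at most $1/\lambda(\{0\})$ with respect to $\tilde\mu$. The rest of the proof of Theorem 3 is unchanged. The ideal weights are proportional to $1/\int e^{\eta R}d\pi$, so (4) gives the bound on $\lambda(\{0\})$. □

## 6 Related Work

### 6.1 Bayesian prediction under misspecification

Berk (1966) and Kleijn & van der Vaart (2006) give conditions under which the posterior concentrates on the best single model. Masegosa (2019), Morningstar et al. (2022) and McLatchie et al. (2025) change the objective to prevent this concentration.

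Grünwald & van Ommen (2017) showed that a Bayesian predictive can beat every model in its class while the posterior remains spread out. Diaconis & Freedman (1993) and Barron et al. (1999) constructed priors whose oscillating components imitate a smooth law. Theorem 2 finds that mechanism in an ordinary network prior. The use of (1) to bound predictive risk goes back to Barron (1987).

### 6.2 Neural networks and latent variables

Depeweg et al. (2018) and Salimbeni et al. (2019) add latent inputs explicitly to obtain non-Gaussian predictions. In Lemma 4 they come from the weights. The idea of storing $n$ values between two layers of width about $\sqrt n$, with one layer acting as a gate, comes from work on memorization (Huang, 2003; Yun et al., 2019). Here the stored values must also keep their prior law, and the rest of the circuit must cost $o(n)$ nats. Kong & Kim (2024) prove contraction under Gaussian priors for well-specified networks with fewer weights than observations.

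### 6.3 Sampling

The bottleneck argument in Theorem 3 is classical (Jerrum, 1992), as is the failure of tempering at first-order transitions (Bhatnagar & Randall, 2004). The closest rigorous work is by Bandeira et al. (2023), who prove exponential hitting times for local chains in specially constructed regression models with Gaussian priors. Barbier et al. (2025) study metastability in teacher–student networks using statistical-physics calculations and simulations.

On the positive side, Hron et al. (2022) and Tiwary et al. (2026) show that large width makes sampling easier. Izmailov et al. (2021) report that Hamiltonian Monte Carlo mixes well in function space. We know of no earlier proof of exponentially slow mixing in function space for a deep network with its standard prior and i.i.d. data.

## 7 Conclusions and Future Works

The loss of the Jensen gap has two distinct causes. Under (A), the Bayesian posterior collapses. Under (B) and (C), the minimizer of the first-order bound is asymptotically optimal at almost all sample sizes, but local samplers cannot reach it. In that regime, independent chains agree on predictions that differ from those of the posterior. The case for second-order objectives is then computational.

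Several questions remain open. We have not located the transition between (A) and (B), or removed the exceptional sample sizes in Theorem 2(1). For the standard scaling, the separation is proved only for $d=1$. Untempered chains started from the prior are covered only in the cases of Lemma 5. Finally, the lower bound concerns local samplers, and does not exclude algorithms that rebuild many layers in one move.

## A Proof of Lemma 4

**Sizes.** Condition (B) and $a<2$ imply $H\ge10$. By (B), we can choose $0<\gamma<(a-1)/2$ and $a/2<\alpha<1$ with

$$H\gamma+\beta-\tfrac12>\tfrac92\alpha.\tag{7}$$

Choose $\alpha'\in(a-\alpha,a/2)$, and set

$$G=m^\gamma,\qquad M=\lfloor m^\alpha\rfloor,\qquad N=\lfloor m^{\alpha'}\rfloor,\qquad w=\ln m.$$

Then $N\le M$ and $G\le\sqrt M$. The ratios $mG^2/n$, $N^2/n$ and $n/(MN)$ tend to zero polynomially fast. The cells have length $1/(MN)$. The cell of $x$ is indexed by $(j,k)$, where

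$$j=\lfloor Mx^{(1)}\rfloor,\qquad t=Mx^{(1)}-j,\qquad k=\lfloor Nt\rfloor.$$

**Ramps.** Two neurons compute $\psi_i(u)=\phi(w(u-i)+1)-\phi(w(u-i))$. If the fractional part of $u$ is at most $1-1/w$, then $\psi_i(u)=\mathbf 1[\lfloor u\rfloor\ge i]$ for every integer $i$.

Call $x$ *clean* if $x^{(1)}<1$ and both $Mx^{(1)}$ and $Nt$ have this property. The excluded values of $x^{(1)}$ have Lebesgue measure at most $2/w$, so $x$ is clean with high probability. For clean $x$,

$$j=\sum_{i=1}^{M-1}\psi_i(Mx^{(1)}),\qquad j^2=\sum_{i=1}^{M-1}(2i-1)\psi_i(Mx^{(1)}),\qquad \mathbf 1[k=i]=\psi_i(Nt)-\psi_{i+1}(Nt).$$

**The circuit.** The following ReLU network computes the listed values on clean inputs. Layers 1 to 5 also carry a copy of $x$. The third column bounds the Frobenius norm of each layer's weights and biases, up to a factor $Cw$. The last column is used below.

| Layer $l$ | Neurons | Norm | $q_l$ |
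|---|---|---|---|
| 1 | the pairs for $\psi_i(Mx^{(1)})$, and $Mx^{(1)}$ | $M^{3/2}$ | $GM^{-3/2}$ |
| 2 | $t,\ j/M,\ j^2/M^2$ | $M^{1/2}$ | $GM^{-1/2}$ |
| 3 | the pairs for $\psi_i(Nt)$, $0\le i\le N$, and $\sqrt M\,j,\ j^2/\sqrt M$ | $M^{3/2}$ | $GM^{-3/2}$ |
| 4 | $\mathbf 1[k=i]$ for $0\le i<N$, and $Mj,\ j^2$ | $M^{1/2}$ | $GM^{-1/2}$ |
| 5 | the gates $e_0,\dots,e_{M-1}$ | see below | $m^{-1/2}$ |
| 6 | the hidden layer of $g$, at $z=\sum_pe_p-w$ | $M^{1/2}$ | $GM^{-1/2}$ |
| 7 | $\phi(u+K)$ and $\phi(u-K)$, where $u$ is $g$ before clipping | $1$ | $G$ |
| $8,\dots,H$ | $\phi(u+K)-\phi(u-K)$, with no bias | $1$ | $G$ |

The gates are

$$e_p=\phi\Big(\sum_{i<N}T_{pi}\,\mathbf 1[k=i]+w-2w(j-p)^2\Big).$$

The term $(j-p)^2=j^2-(2p/M)(Mj)+p^2$ is affine in layer 4. Apart from the table $T$, the weights of the gates are $O(w)$ and their biases are $O(wM^2)$.

If all $|T_{pi}|\le w$, then $e_j=T_{jk}+w$ and every other gate is zero. Hence $z=T_{jk}$, and the last neuron equals $g(x,T_{jk})+K$. Whatever layer 6 computes, the last neuron lies in $[0,2K]$.

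**Embedding.** Each layer of the circuit has $O(M)=o(m)$ neurons, so it fits in the network. Let $\lambda_l=q_1\cdots q_l$. In $V_l$, use the circuit's weights multiplied by $\sqrt m\,q_l$ and its biases multiplied by $\sqrt m\,\lambda_l$. By homogeneity of $\phi$, the corresponding coordinates of $h_l$ are the circuit's values multiplied by $\lambda_l$, provided no other neuron contributes.

Since $\sqrt m\,q_5=1$, the table is simply an $M\times N$ block of $V_5$. We pin the following entries.

- All weights and biases of the circuit except the table, including its zero weights.
- The output weight of the last neuron, at $m^{1/2-\beta}/\lambda_H$, and the output bias, at $-m^{1/2-\beta}K$.
- All other weights entering the output, or entering a circuit neuron in layers $6,\dots,H$, at zero.
- The bias of every non-circuit neuron in layers 1 to 4, at $-Gw^3$.

Property 2 is now immediate.

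**Cost.** There are $O(m+N^2)=o(n/\ln m)$ pinned entries. Since $G\le\sqrt M$, we have $\lambda_l\le1$ for $l\le6$. So the squared circuit entries of each layer $l\ne5$ sum to $O(mG^2w^2)$.

In layer 5 the biases are multiplied by $\sqrt m\,\lambda_5=G^4M^{-4}\le M^{-2}$, so that layer contributes $O(Mw^2)$. Since $\lambda_H=G^{H-1}m^{-1/2}M^{-9/2}$, inequality (7) bounds the output weight by $\sqrt m\,G$. The output bias contributes $O(m)$, and the negative biases contribute $O(mG^2w^6)$. The total is $o(n)$, which proves property 1.

**The other neurons.** Let $\mathcal G$ be the set of clean $x$ at which all non-circuit neurons of layers 1 to 4 are zero. It depends only on the remaining entries, and on it the embedded circuit works as described.

Fix a clean $x$ and $l\le4$, and suppose that the non-circuit neurons before layer $l$ are zero. The listed values give $\|h_{l-1}(x)\|\le CwG$. A non-circuit coordinate of $V_l\tilde h_{l-1}(x)$ is then normal, with mean $-Gw^3$ and standard deviation at most $CwG$. It is positive with probability at most $e^{-w^4/C}$. A union bound over at most $4m$ neurons proves property 3. □
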